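# CERTIFYING DFA FROM CORRECTIONS: ABOUT ONE ANSWER PER STATE SUFFICES FOR ALMOST ALL AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A closed and consistent table of corrections singles out one deterministic finite automaton (DFA) as the smallest that agrees with it. We ask how many answers are really needed for this, when the alphabet is fixed, has at least two letters, and the words may have any length. For the language of a uniformly random DFA, whose canonical automaton has $n$ states, we show that with high probability the optimum is $n+(\log n)^{O(1)}$ membership answers, or $\kappa+(\log n)^{O(1)}$ corrections. Here $\kappa$ is the number of corrections needed just to read off the final states. Thus the whole transition function costs only polylogarithmically many extra answers, and corrections save a factor of at most $2+o(1)$. We also give a large family of permutation automata that need $n$ membership answers but only two corrections.

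Keywords: computational learning theory, DFA, correction query, teaching dimension, random automata, permutation groups

## 1. Introduction

In the query model of Angluin [2], a learner identifies a regular language from membership and equivalence queries. Becerra-Bonache, Bibire and Dediu [5] replaced membership queries by correction queries, which return the least completion of a word to a word of the language. Their algorithm, analysed further in [14], rests on Theorem 1 of [5]: the automaton of a closed and consistent table is the only smallest automaton that agrees with the table. They argue that corrections make the table smaller, and they hope to dispense with equivalence queries.

We determine how far that theorem can be improved. Call a set of words a *certificate* if the answers on it leave the target as the only consistent language with at most $n$ states. A certificate of a conjectured automaton decides an equivalence query, provided that the target has no more states than the conjecture. For membership answers, the least size of a certificate is the teaching dimension [11] of the language among DFA with at most $n$ states.

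Over $k$ letters, a table has at least $kn+1$ rows, and with yes/no entries it has at least $\log n$ columns. The samples of Gold [10] and the test suites of Vasilevskii [17] and Chow [7] also check transitions one at a time. Their size is $O(kn^2)$, which is optimal in the worst case. Typical automata have short access words and separating words [16], but the best bound that we know for them is still of order $kn\log n$. This is also the order of the VC dimension of the class [13].

We prove that almost all automata need only $n+(\log n)^{O(1)}$ labelled words (Theorem 1). Since every state must be the end point of some word, this is optimal up to the additive term. We obtain the optimum for corrections with the same precision, and it lies between $(1/2-o(1))n$ and $(1+o(1))n$. For permutation automata that generate the alternating or symmetric group, exactly $n$ labelled words are needed. With a suitable final state, two corrections are enough (Theorem 8).

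The words are chosen with knowledge of the language, and we claim no polynomial bound on their length. The results are therefore about the number of answers, and do not give a faster learner.

The proof borrows three ideas. Combining tests by commutators is familiar from Barrington's theorem [4]. A lemma from Babai's graph isomorphism algorithm [3] lets us pass from the transformations of a competing automaton to its individual states. Sending states to the cycles of one letter, and then merging them with another letter, comes from Nicaud's work on synchronization [15].

Section 2 fixes notation and collects basic facts. Section 3 proves the main theorem. Section 4 treats permutation automata and compares the bounds, and Section 5 concludes. The remarks are proved in the Annex.

## 2. Preliminaries

The alphabet $\Sigma$ has a fixed size $k\ge2$, and its two least letters are $a$ and $b$. The empty word is $\lambda$. The order $\preceq$ compares words by length and then lexicographically. Logarithms are binary.

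All DFA $A=(Q,\Sigma,\delta,q_0,F)$ are complete. We write $qw$ for $\delta(q,w)$, and $Pw$ for the image of a set $P$ of states. We write $p\equiv q$ if the same words are accepted from $p$ and from $q$. The *correction* $C(q)$ is the least word accepted from $q$, or $\varphi$ if there is none. The correction of a word $w$ is $C(q_0w)$. It equals $\lambda$ exactly when $w$ is accepted.

Let the canonical DFA of $L$ have $n$ states. A finite set $W$ of words is a *correction certificate* of $L$ if every DFA with at most $n$ states that gives the same corrections as $L$ on $W$ accepts $L$. *Membership certificates* are defined in the same way. Their least sizes are $\tau_C(L)$ and $\tau_M(L)$. Observation tables give $\tau_C(L)\le\tau_M(L)\le(kn+1)n$.

The *view* of a state $q$ is $\{q\gamma:\gamma\preceq C(q)\}$. If $C(q)=\varphi$, it is the set of all states reachable from $q$. So the view consists of the states whose finality the correction reveals. Let $\kappa(L)$ be the least number of views that cover the canonical DFA.

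**Remark 1** We have $\tau_M(L)\ge n$ and $\tau_C(L)\ge\kappa(L)$. Moreover, $\kappa(L)$ is at least the number of final states of the canonical DFA.

**Remark 2** For $n\ge3$, the $n$-state language $L=\Sigma^*\setminus\{a^{n-2}\}$ has $\tau_C(L)\ge(k-1)(n-1)^2$.

We use two results on permutation groups. The first is a case of Babai's Unaffected Stabilizers Theorem, whose proof uses the classification of finite simple groups.

**Fact A** [3]. *Let a transitive permutation group of degree $m$ have a homomorphism onto $\mathrm{Alt}(U)$, where $|U|>\max(8,2+\log m)$. Then no point stabilizer is mapped onto $\mathrm{Alt}(U)$.*

**Fact B** [9, Theorems 5.2A and 5.2B]. *Let $|I|=r\ge12$ and $1\le t\le r/4$. For every subgroup of index less than $\binom rt$ in $\mathrm{Alt}(I)$ or $\mathrm{Sym}(I)$, there is $\Delta\subseteq I$ with $|\Delta|<t$ such that the subgroup maps $\Delta$ onto itself and contains $\mathrm{Alt}(I\setminus\Delta)$.*

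A *random DFA* has $N$ states and a fixed initial state. Its transitions are uniform, each state is final with probability $1/2$, and all these choices are independent. "With high probability" (whp) means with probability tending to $1$. All estimates assume that $N$ is large. We put
$$\Lambda=\lceil\log N\rceil,\quad r=(\Lambda+1)^2,\quad D=2\Lambda^{28},\quad K=D^5,\quad R=D^{12}.$$
All five numbers are polylogarithmic in $N$.

Let $Y$ be the set of states on $a$-cycles of length at least $N^{1/10}$. We also need four terms.

- A state $p$ is *short* if $p,pa,\dots,pa^D$ are not all distinct.
- A pair $(p,q)$ is *clear* if neither state is short and $pa^D\ne qa^D$.
- A pair of distinct states $(p,q)$ is *bad* if neither $(p,q)$ nor $(pb,qb)$ is clear.
- A state is *exceptional* if it belongs to a bad pair.

**Remark 3** A random DFA has the following properties whp.

1. There is a closed, strongly connected set of $\Theta(N)$ states, the *core*, which is reachable from every state. At most $\Lambda^2$ accessible states lie outside it. Distances within it are at most $\Lambda^2$.
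2. $|Y|\le\Lambda\sqrt N$. For a uniform state $p$, the state $pa^N$ lies outside $Y$ with probability at most $N^{-1/25}$. It equals any given state of $Y$ with probability at most $N^{-1/25}$.
3. Let $w\ne w'$ have length at most $2D$, and let $q$ be a state. At most $K$ states $p$ satisfy $pw=q$, and at most $K$ satisfy $pw=pw'$.
4. At most $\Lambda D^2$ states are short, and at most $\Lambda K^2$ are exceptional.
5. Suppose that neither of the paths labelled $a^{D/2}$ from $p$ and from $q$ repeats a state, and that they end in different states. Then exactly one of $pa^j,qa^j$ is final for more than $\Lambda^2$ values $0\le j\le D/2$.
6. Every view has at most $2\Lambda$ states.

By item 5, two distinct states are inequivalent unless they form a bad pair. In particular, distinct states of $Y$ are inequivalent.

## 3. Certificates for Almost All DFA

**Theorem 1** *Fix $k\ge2$. Let $L$ be the language of a random DFA, and let its canonical automaton have $n$ states. Then whp $n=\Theta(N)$,*
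$$n\le\tau_M(L)\le n+(\log n)^{O(1)},\qquad \kappa(L)\le\tau_C(L)\le\kappa(L)+(\log n)^{O(1)},$$
*and $\kappa(L)\ge(1/2-o(1))n$.*

We prove the theorem through six lemmas. We find $r$ states that words can permute arbitrarily. A few long words then force every competitor to keep track of one of these states. Finally, we lead the tracked state through the core. To follow it, the competitor must use almost all of its states and copy the transitions of the target.

### 3.1. Testing All Competitors at Once

In this subsection $A$ is any DFA and $I$ is a set of its states. Put $T=\{w:Iw=I\}$, and assume that $T$ induces all even permutations of $I$.

Take the disjoint union of $I$ and of all transition tables with at most $n$ states. Let $M$ be the finite monoid of transformations that $T$ induces on this union. Choose a word $e\in T$ that induces an idempotent in the minimal ideal of $M$. Then $G=eMe$ is a group with identity $e$. We identify its elements with words that induce them.

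The word $e$ fixes $I$ pointwise. Hence restriction to $I$ is a homomorphism $\pi:G\to\mathrm{Sym}(I)$, and its image is the group induced by $T$. For each automaton $B$ with at most $n$ states, $G$ permutes the set $Q_Be$. We write $G_\beta$ for the stabilizer of $\beta\in Q_Be$.

If $x,y\in T$ and $\beta x=\beta y$, then $(exe)(eye)^{-1}\in G_\beta$. So, whenever $\pi(G_\beta)$ maps a set $\Delta\subseteq I$ onto itself,
$$\beta x=\beta y\ \Longrightarrow\ \Delta x=\Delta y\qquad\text{for all }x,y\in T.\tag{1}$$

**Lemma 2** *Let $U\subseteq I$ satisfy $|U|>\max(8,2+\log n)$, and let $\theta\in\mathrm{Alt}(U)$. There is $g\in G$ with $\pi(g)=\theta$ and the following property. For every $B$ with at most $n$ states and every $\beta\in Q_Be$ with $\beta g\ne\beta$, the group $\pi(G_\beta)$ does not contain $\mathrm{Alt}(U)$.*

*Proof.* Let $H=\pi^{-1}(\mathrm{Alt}(U))$. For each orbit $O$ of $H$ in one of the sets $Q_Be$, let $H_O$ be the kernel of the action on $O$. Since $\mathrm{Alt}(U)$ is simple, $\pi(H_O)$ is trivial or equal to $\mathrm{Alt}(U)$.

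If two normal subgroups of $H$ map onto $\mathrm{Alt}(U)$, so does their intersection. Indeed, the intersection contains their commutator subgroup, and $\mathrm{Alt}(U)$ is perfect. We can therefore choose $g$ with $\pi(g)=\theta$ that lies in every $H_O$ mapping onto $\mathrm{Alt}(U)$.

Suppose that $\beta g\ne\beta$, and let $O$ be the orbit of $\beta$. Then $\pi(H_O)$ is trivial, so $\pi$ factors through the transitive group induced on $O$. That group has degree at most $n$. By Fact A, $\pi(H\cap G_\beta)\ne\mathrm{Alt}(U)$. Finally, $\pi(H\cap G_\beta)=\pi(G_\beta)\cap\mathrm{Alt}(U)$. □

### 3.2. Steering a Random Automaton

From now on $A$ is a random DFA. A set $P$ of $s$ states is *spread* if there are $(s\Lambda)^7$ pairwise disjoint sets of size $s$ of the form $Pa^j$.

We shall use a simple count. Suppose that the sets $Pa^j$, $0\le j<m$, all have size $s$, and that the path of each state of $P$ has no repetition in this range. Each of these sets meets at most $s^2$ of them, itself included. So at least $m/s^2$ of them are pairwise disjoint. In particular, every nonempty subset of $Y$ with at most $2R$ states is spread.

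**Lemma 3** *Whp, for every spread set $P$ with at most $2R$ states and all $p,p'\in P$, some word maps $P$ into $Y$, identifies $p$ with $p'$, and identifies no other two states of $P$. The case $p=p'$ is allowed.*

*Proof.* Fix the $a$-transitions so that Remark 3(2) holds. They determine which sets are spread. Fix $P,p,p'$, and put $s=|P|$, $J=(s\Lambda)^7$ and $m=\lceil s\Lambda^3\sqrt N\rceil$. Regard the $J$ disjoint images of $P$ as *starting tuples* indexed by $P$.

We expose $b$-transitions in at most $m$ steps, beginning with the first starting tuple. Before each step, the current tuple consists of $s$ distinct states whose $b$-transitions are unexposed. Applying $b$ gives $s$ independent uniform states.

The step *collides* if two new states coincide, or if a new state lies in a starting tuple or has an exposed $b$-transition. After a collision we pass to the next starting tuple. Otherwise we continue with the new tuple.

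The step *succeeds* if $a^N$ maps the new tuple into $Y$ with exactly the required identification. A success gives a suitable word of the form $a^jb^ha^N$.

By Remark 3(2) and the Cauchy–Schwarz inequality, the entries indexed by $p$ and $p'$ reach the same state of $Y$ with probability at least $(1-o(1))/|Y|$. Given this, the other entries reach distinct further states of $Y$ with probability $1-O(s^2N^{-1/25})$. So each step succeeds with conditional probability at least $1/(2\Lambda\sqrt N)$. The probability of making $m$ unsuccessful steps is at most $\exp(-s\Lambda^2/2)$.

Each step collides with conditional probability at most $s(sm+sJ+s)/N\le2s^2m/N$. We run out of starting tuples only after $J$ collisions, which has probability at most
$$\binom mJ\Big(\frac{2s^2m}{N}\Big)^J\le\Big(\frac{6s^2m^2}{NJ}\Big)^J\le2^{-J}.$$
For each $s$ there are at most $N^{s+2}\le2^{3s\Lambda}$ choices of $P,p,p'$. A union bound completes the proof. □

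We now fix an automaton $A$ that satisfies Remark 3 and Lemma 3.

**Lemma 4** *There is a set $Z\subseteq Y$ of $R$ core states such that every map from a spread set of at most $R$ states into $Z$ is induced by a word.*

*Proof.* Consider the $R$-tuples of distinct states of $Y$. Any two of them can reach a common such tuple, possibly by different words. To see this, first make them disjoint by applying some $a^j$ to one of them. At most $R^2$ of the exponents $j<N^{1/10}$ fail. Then apply Lemma 3 repeatedly to their union, identifying corresponding entries one pair at a time.

As there are finitely many tuples, one of them is reachable from all. Let $Z$ be its set of entries. Every injection from a subset of $Y$ into $Z$ extends to a bijection from an $R$-subset of $Y$ onto $Z$, and so is induced by a word.

Now take any map from a spread set of at most $R$ states into $Z$. By Lemma 3 we can move the set into $Y$ and identify exactly those states that have equal values. What remains is an injection into $Z$.

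Finally, Remark 3(1) and (2) show that some core state is sent into $Y$ by $a^N$. From there it reaches every state of $Z$. Since the core is closed, it contains $Z$. □

Fix $I\subseteq Z$ with $|I|=r$, and fix $i\in I$. By Lemma 4, the set $T=\{w:Iw=I\}$ induces $\mathrm{Sym}(I)$, so Section 3.1 applies. For each core state $q$, choose a word $\sigma_q$ of length at most $\Lambda^2$ with $i\sigma_q=q$.

A word $x$ is *tidy* if $xa^D$ is injective on $I$ and no state of $Ix$ is short. Words $x,y$ are *distant* if $|Ixa^D\cap Iya^D|\le r/2$. The next lemma lets us apply (1) to words that are not in $T$.

**Lemma 5** *Let $x,y$ be tidy and distant. Let $\Delta\subseteq I$ satisfy $|\Delta|<r/2$ and $\Delta xa^D\ne\Delta ya^D$. Then there is a word $z$ with $xz,yz\in T$ and $\Delta xz\ne\Delta yz$.*

*Proof.* For $0\le j\le D$, the size of $(Ix\cup Iy)a^j$ is nonincreasing and lies between $r$ and $2r$. So it is constant for at least $D/(r+1)$ consecutive values. Let $j$ be the first of them. Since $D/(4r^2(r+1))\ge(2r\Lambda)^7$, the count before Lemma 3 shows that $(Ix\cup Iy)a^j$ is spread.

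Put $P=Ixa^j$ and $P'=Iya^j$. Both have size $r$, and $|P\cap P'|\le r/2$. The sets $\Delta xa^j$ and $\Delta ya^j$ are different and have the same size. Choose $p$ in the first but not in the second.

There is a bijection $f:P\to P'$ that fixes $P\cap P'$ pointwise and has $f(p)\notin\Delta ya^j$. If $p\in P'$, the last condition is automatic. Otherwise it can be met because $|P'\setminus P|\ge r/2>|\Delta|$.

Take any bijection $h:P'\to I$. The maps $h\circ f$ on $P$ and $h$ on $P'$ agree on the intersection. By Lemma 4, a single word $z'$ induces both. Then $z=a^jz'$ is as required. □

Next we show that, wherever $i$ has to go, the other states of $I$ can be placed so that Lemma 5 applies.

**Lemma 6** *Let $W_1,\dots,W_m$, with $m\le2N$, be sets of at most $D^2$ words of length at most $D$. There are independent random words $t_1,\dots,t_m$, each fixing $i$, such that:*

1. *$t_jw$ is tidy whenever $w\in W_j$ and $iw$ is not short;*
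2. *$\Pr[i't_jwa^D\in P]\le2rK/R$ for all $i'\in I\setminus\{i\}$, $w\in W_j$ and sets $P$ of at most $r$ states;*
3. *with probability $1-o(1)$, the words $t_jw$ and $t_{j'}w'$ are distant for all $(j,w)\ne(j',w')$ with $w\in W_j$ and $w'\in W_{j'}$.*

*Proof.* We construct a random map $I\to Z$, and let $t_j$ induce it by Lemma 4. The image of $i$ is $i$. The other images are chosen in turn, uniformly among the states $p\in Z$ that satisfy the following conditions for all $w,w'\in W_j$:

- $pw$ is not short;
- $pwa^D\ne pw'a^D$ if $w\ne w'$;
- $pwa^D\ne p'w'a^D$ for every earlier image $p'$, including $i$.

By Remark 3(3) and (4), at most $(\Lambda+1+r)D^4K\le R/2$ states are excluded. The first and third conditions give item 1. At most $rK$ states are sent into $P$ by $wa^D$. This gives item 2, even conditionally on the earlier choices.

For $j=j'$ and $w\ne w'$, the sets $It_jwa^D$ and $It_jw'a^D$ can share only the image of $i$. For $j\ne j'$, fix $t_{j'}$. If the two words are not distant, then $t_jwa^D$ sends at least $r/2-1$ states of $I\setminus\{i\}$ into a fixed set of $r$ states. As $2rK/R\le1/D$, this has probability at most $2^rD^{1-r/2}$. There are at most $4N^2D^4$ pairs of words and $r>\Lambda^2$, so item 3 follows. □

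### 3.3. The Certificate

Choose a word $\sigma$ with $q_0\sigma=i$, and put $\omega=\sigma e$. Since $r=\Lambda(\Lambda+2)+1$, there are sets $U_1,\dots,U_\Lambda\subseteq I$ of size $\Lambda+3$, any two of which meet exactly in $i$.

For each $U_j$, take a 3-cycle in $U_j$ that moves $i$, and let $g_j$ be given by Lemma 2. The states $i$ and $ig_j$ are distinct states of $Y$, so some word $v_j$ is accepted from exactly one of them. We call the $2\Lambda$ words $\omega v_j$ and $\omega g_jv_j$ the *anchor words*.

**Lemma 7** *Let $B$ have at most $n$ states and agree with $L$ on membership of the anchor words. Let $\beta$ be its state after reading $\omega$. Then $\beta x\ne\beta y$ for all tidy and distant words $x,y$ with $ixa^D\ne iya^D$.*

*Proof.* The group $\pi(G_\beta)$ has index at most $n\le N<\binom r\Lambda$ in $\mathrm{Sym}(I)$. Fact B gives a set $\Delta$ with $|\Delta|<\Lambda$ such that (1) holds and $\pi(G_\beta)\supseteq\mathrm{Alt}(I\setminus\Delta)$.

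The anchor words force $\beta g_j\ne\beta$ for every $j$. By Lemma 2, $\Delta$ meets every $U_j$. Since $|\Delta|<\Lambda$, this implies $i\in\Delta$. By (1) and Lemma 5, all tidy and distant words $x,y$ satisfy
$$\Delta xa^D\ne\Delta ya^D\ \Longrightarrow\ \beta x\ne\beta y.\tag{2}$$

It remains to show that $\Delta=\{i\}$. Suppose that $i'\in\Delta\setminus\{i\}$. There are $\Theta(N)$ core states that are not short. Form a list $p_1,\dots,p_{2N}$ of such states in which each occurs $O(1)$ times. Apply Lemma 6 with $W_j=\{\sigma_{p_j}\}$, and put $x_j=t_j\sigma_{p_j}$ and $P_j=\Delta x_ja^D$.

Fix $t_j$. For $h\ne j$, the equality $P_h=P_j$ requires $p_ha^D\in P_j$, which holds for $O(\Lambda K)$ indices $h$. It also requires $i'x_ha^D\in P_j$, which has probability at most $2rK/R$. So $P_j$ equals another set of the list with probability $O(\Lambda rK^2/R)=o(1)$.

Hence, for some outcome, the tidy words $x_j$ are pairwise distant and give more than $N$ different sets $P_j$. By (2), $B$ has more than $N$ states, a contradiction. □

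*Proof of Theorem 1.* There are $\Theta(N)$ accessible states, and whp a fraction $1/2+o(1)$ of them are final. Those that are not exceptional are pairwise inequivalent. With Remark 1, this gives $n=\Theta(N)$ and all the lower bounds.

For the upper bounds, regard the states of the canonical DFA as classes of accessible states. A class is *recurrent* if it meets the core. At most $\Lambda^2$ classes are not recurrent. We choose a set $V$ of core states and, for each recurrent class, one pair $(q,\gamma)$ with $q\in V$ and $q\gamma$ in that class.

- For membership answers, $V$ has one state from each recurrent class, and $\gamma=\lambda$. So $|V|\le n$.
- For corrections, take an optimal cover by views. Put into $V$ a core state from each recurrent class whose view is used. The other views cover at most $2\Lambda^3$ classes, and we add a core state from each recurrent one among these. So $|V|\le\kappa(L)+2\Lambda^3$. We choose the pairs with $\gamma\preceq C(q)$. By Remark 3(6), $|\gamma|<2\Lambda$, and at most $2\Lambda$ pairs share the same $q$.

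Put
$$E=\{c\rho a^j:\ c\in\Sigma\cup\{\lambda\},\ \rho\in\{\lambda,b\},\ 0\le j\le D/2\}.$$
For $q\in V$, let $W_q$ consist of the words $\sigma_q\gamma z\rho$, where $(q,\gamma)$ is a chosen pair, $z\in E$ and $\rho\in\{\lambda,b\}$. These sets meet the size conditions of Lemma 6. Fix words $t_q$ for which its items 1 and 3 hold.

We call the words $t_q\sigma_q\gamma$, one for each chosen pair, the *representatives*. Let $X$ be the set of all words $xz$ with $x$ a representative and $z\in E$.

Let $S$ contain one access word for each accessible state outside the core, and put $S'=\{\lambda\}\cup S\cup S\Sigma$. The certificate has four parts:

- (a) the anchor words;
- (b) the words $\omega t_q\sigma_q$ for $q\in V$;
- (c) the words $y\rho a^j$ for $y\in S'$, $\rho\in\{\lambda,b\}$ and $0\le j\le D$;
- (d) for any two words of $S'\cup\{\omega x:x\in X,\ ix\text{ is exceptional}\}$ that reach inequivalent states of $A$, their extensions by a suffix that separates those states.

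By Remark 3(3) and (4), at most $|E|\Lambda K^3$ words $x\in X$ have $ix$ exceptional. So parts (a), (c) and (d) have polylogarithmic size, while part (b) has $|V|$ words.

Let $B$ have at most $n$ states and give the right answers on the certificate. Say that two words *conflict* if they reach the same state of $B$ but inequivalent states of $A$.

*Step 1: no two words of $\omega X$ conflict.* Let $x,y\in X$ with $ix\not\equiv iy$. If the pair $(ix,iy)$ is bad, part (d) excludes a conflict. Otherwise $(ix\rho,iy\rho)$ is clear for some $\rho\in\{\lambda,b\}$. Then $x\rho$ and $y\rho$ are tidy and distant by Lemma 6. Lemma 7 shows that $\omega x\rho$ and $\omega y\rho$ reach different states of $B$, and hence so do $\omega x$ and $\omega y$.

It follows that the words $\omega x$, with $x$ a representative, reach distinct states of $B$. Call these states *known*. At most $\Lambda^2$ states of $B$ are not known. By part (b), the known state reached by $\omega x$ is final exactly when $ix$ is final. For corrections, this uses $\gamma\preceq C(q)$.

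*Step 2: no word $y\in S'$ conflicts with a word $\omega xc$, where $x$ is a representative and $c\in\Sigma\cup\{\lambda\}$.* Suppose that they conflict. By part (d), the pair $(q_0y,ixc)$ is not bad. So for some $\rho\in\{\lambda,b\}$, the states $p=q_0y\rho$ and $p'=ixc\rho$ form a clear pair.

Let $\beta_j$ be the state of $B$ reached by both $y\rho a^j$ and $\omega xc\rho a^j$. By part (c), for $j\le D$ it is final exactly when $pa^j$ is final.

The states $\beta_0,\dots,\beta_{D/2}$ are distinct. Indeed, if $\beta_j=\beta_h$ with $j<h\le D/2$, then the paths labelled $a^{D/2}$ from $pa^j$ and $pa^h$ agree in finality at every step. Since $p$ is not short, this contradicts Remark 3(5).

Thus $\beta_j$ is known for all but at most $\Lambda^2$ values $j\le D/2$. For such a $j$, let $x'$ be the representative for which $\omega x'$ reaches $\beta_j$. Since $xc\rho a^j\in X$, Step 1 gives $p'a^j\equiv ix'$. Hence $p'a^j$ is final exactly when $\beta_j$ is, that is, exactly when $pa^j$ is. This contradicts Remark 3(5) for the pair $(p,p')$.

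*Step 3: $B$ accepts $L$.* Choose one word for each of the $n$ classes. For a recurrent class take $\omega x$, where $x$ is its representative. For any other class take a word of $S$.

By Steps 1 and 2 and part (d), there is no conflict among these words, their one-letter extensions and $\lambda$. So the $n$ chosen words reach $n$ distinct states, which are all the states of $B$. Each one-letter extension, and $\lambda$, must then reach the state assigned to its class. Thus $B$ has the transitions and the initial state of the canonical DFA. Parts (b) and (c) show that it has the right final states. □

## 4. Examples and Comparative Results

For permutation automata the additive term becomes a constant, and corrections can save much more than a factor of two.

**Theorem 8** *Let $|Q|=n\ge k^4$. Let the letters act as permutations that generate $\mathrm{Alt}(Q)$ or $\mathrm{Sym}(Q)$, and fix any initial state.*

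1. *For every $F\ne\emptyset,Q$, we have $\tau_M(L)=n$ and $\kappa(L)\le\tau_C(L)\le\kappa(L)+3$.*
2. *For some state $f$, the choice $F=\{f\}$ gives $\tau_C(L)\le2$.*

For example, $a$ may be an $n$-cycle and $b$ a transposition of two neighbours on it. By Dixon's theorem [8], almost all permutation tables satisfy the hypothesis.

*Proof.* The group is 3-transitive, so the automaton is canonical. Use Section 3.1 with $I=U=Q$ and $T=\Sigma^*$. Let $g$ be given by Lemma 2 for a 3-cycle $\theta$.

Suppose that $B$ has at most $n$ states and reaches different states after $e$ and $eg$. Let $\beta$ be the first of these states. The group $\pi(G_\beta)$ has index at most $n<\binom n2$ in $\pi(G)$ and does not contain $\mathrm{Alt}(Q)$. By Fact B it fixes a state $p$.

By (1), the map $\beta x\mapsto px$ is well defined. It is onto $Q$ and respects transitions. Since $B$ has at most $n$ states, it is an isomorphism of transition tables. In particular, $e$ acts trivially in $B$. So $B$ is isomorphic to $(Q,\Sigma,\delta,p,F')$ for some $F'$, and $\theta$ moves $p$.

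1. Take two 3-cycles whose supports meet exactly in $q_0$, with corresponding words $g_1,g_2$. By 3-transitivity, choose $w$ so that $q_0g_1w$ and $q_0g_2w$ both differ in finality from $q_0w$. The words $ew$, $eg_1w$ and $eg_2w$ then force the transition table, and they force $p=q_0$. They end in three distinct states. A further $n-3$ membership answers, or $\kappa(L)$ corrections, determine $F$. Remark 1 gives the lower bounds.

2. Let $d$ be the greatest distance from one state to another. Since $n\ge k^4$, we have $d\ge4$. Choose a state $s$ from which this distance is attained. Let $f$ be the state whose least access word from $s$ is greatest, and put $F=\{f\}$. Then $|C(s)|=d$, and the view of $s$ is $Q$.

   There is a third state $t$ with $\mathrm{dist}(f,t)<d$ and $\mathrm{dist}(t,s)<d$. If $\mathrm{dist}(f,s)\ge2$, take an inner state of a shortest path from $f$ to $s$. Otherwise take the state two steps before $f$ on a shortest path from $s$ to $f$. The two distances are then at most $d-1$ and $3$.

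   Choose $w$ with $q_0w=s$, and let $\theta$ be the 3-cycle $(sw^{-1}\ \ fw^{-1}\ \ tw^{-1})$. The corrections of $ew$ and $egw$ are $C(s)$ and $\lambda$. A competitor that gives these answers has the same table, and the two words end in $(s,f)$, $(f,t)$ or $(t,s)$.

   In the last two cases, the second state is final and lies at distance less than $d$ from the first. The correction of $ew$ would then be shorter than $C(s)$. So $p=q_0$. Since the view of $s$ is $Q$, the correction $C(s)$ forces $F'=\{f\}$. □

Table 1 collects the bounds.

Table 1: Least number of answers that certify a language with $n$ states

| Language | Membership answers | Corrections |
|---|---|---|
| Any, by observation tables [2, 5] | $\le(kn+1)n$ | $\le(kn+1)n$ |
| Any (Remark 1) | $\ge n$ | $\ge\kappa$ |
| $\Sigma^*\setminus\{a^{n-2}\}$ (Remark 2) | $\Theta(kn^2)$ | $\Theta(kn^2)$ |
| Random DFA, whp (Theorem 1) | $n+(\log n)^{O(1)}$ | $\kappa+(\log n)^{O(1)}$ |
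| Automata of Theorem 8(1) | $n$ | $\kappa$ to $\kappa+3$ |
| Automata of Theorem 8(2) | $n$ | $\le2$ |

## 5. Concluding Remarks

In the worst case, the table in Theorem 1 of [5] cannot be reduced by more than a constant factor. For almost all automata, it can be replaced by little more than the answers needed to identify the final states. Corrections then save a factor of at most $2+o(1)$, although for some automata they save a factor of at least $n/2$.

Our certificates use words that act in a prescribed way on all small automata at once, and these words may be extremely long. We do not know whether $O(n)$ words of polynomial length suffice for almost all DFA. We also do not know whether the polylogarithmic term in Theorem 1 can be replaced by a constant.

## References

[1] L. Addario-Berry, B. Balle, G. Perarnau, Diameter and stationary distribution of random $r$-out digraphs. *Electronic Journal of Combinatorics* **27** (2020). arXiv:1504.06840.

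[2] D. Angluin, Learning regular sets from queries and counterexamples. *Information and Computation* **75** (1987), 87–106.

[3] L. Babai, Graph isomorphism in quasipolynomial time. In: *Proc. STOC 2016*, 684–697. Full version: arXiv:1512.03547.

[4] D. A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences* **38** (1989), 150–164.

[5] L. Becerra-Bonache, C. Bibire, A. H. Dediu, *Learning DFA from corrections*. Later version: Learning DFA from correction and equivalence queries. In: *Proc. ICGI 2006*, LNAI **4201**.

[6] X. S. Cai, L. Devroye, The graph structure of a deterministic automaton chosen at random. *Random Structures & Algorithms* **51** (2017), 428–458.

[7] T. S. Chow, Testing software design modeled by finite-state machines. *IEEE Transactions on Software Engineering* **4** (1978), 178–187.

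[8] J. D. Dixon, The probability of generating the symmetric group. *Mathematische Zeitschrift* **110** (1969), 199–205.

[9] J. D. Dixon, B. Mortimer, *Permutation Groups*. Springer, 1996.

[10] E. M. Gold, Complexity of automaton identification from given data. *Information and Control* **37** (1978), 302–320.

[11] S. A. Goldman, M. J. Kearns, On the complexity of teaching. *Journal of Computer and System Sciences* **50** (1995), 20–31.

[12] A. A. Grusho, Limit distributions of certain characteristics of random automaton graphs. *Mathematical Notes* **14** (1973), 633–637.

[13] Y. Ishigami, S. Tani, VC-dimensions of finite automata and commutative finite automata with $k$ letters and $n$ states. *Discrete Applied Mathematics* **74** (1997).

[14] V. Mitrana, C. Tîrnăucă, New bounds for the query complexity of an algorithm that learns DFAs with correction and equivalence queries. *Acta Informatica* **48** (2011), 43–50.

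[15] C. Nicaud, Fast synchronization of random automata. In: *Proc. APPROX/RANDOM 2016*, LIPIcs **60**.

[16] B. A. Trakhtenbrot, Ya. M. Barzdin, *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.

[17] M. P. Vasilevskii, Failure diagnosis of automata. *Cybernetics* **9** (1973), 653–665.

## Annex, Proofs of Remarks

*Proof of Remark 1.* Suppose that no word of $W$ ends in some state $p$ of the canonical DFA. Changing the finality of $p$ changes the language but no membership answer on $W$. Likewise, if $p$ lies in none of the views of the states $q_0w$, $w\in W$, the change affects no correction on $W$. Finally, a view contains at most one final state. □

*Proof of Remark 2.* We adapt the classical argument by redirected transitions [17]. The canonical DFA consists of an $a$-path $0,\dots,n-2$ and an accepting sink. For $0\le j,h\le n-2$ and a letter $c\ne a$, redirect the $c$-transition of $j$ to $h$. This gives $(k-1)(n-1)^2$ competitors. Each rejects a word of $L$, namely $a^jca^{n-2-h}$.

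Every word of $L$ that this competitor rejects begins with $a^jc$ and ends with $ca^{n-2-h}$. Such a word determines $j$, $c$ and $h$. So the correction $\lambda$ of a word of $L$ excludes at most one competitor. The remaining word $a^{n-2}$ has correction $a$ in $L$ and in every competitor. □

*Proof of Remark 3.*

1. This item collects published results. Whp there is a closed, strongly connected component of linear size that is reachable from all states [12, 6]. Every state reaches only $O(\log N)$ states outside it [6]. All finite distances are $O(\log N)$ [1].

2. Let $u_m=\prod_{j<m}(1-j/N)$ be the probability that the first $m$ states of an $a$-path are distinct. Then $\sum_mu_m=O(\sqrt N)$, and this sum is the expected number of states on $a$-cycles. A path closes into a cycle shorter than $N^{1/10}$ with probability at most $\sum_mu_mN^{1/10}/N=O(N^{-2/5})$. Markov's inequality gives the first two claims.

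   For the third, take independent uniform states $p,q$. Expose the $a$-path of $p$. Suppose that it has $m$ states and ends in a cycle of length $c\ge N^{1/10}$. Given that the path of $q$ first meets it at time $j$, the meeting point $pa^h$, $0\le h<m$, is uniform. The equality $pa^N=qa^N$ requires that $h$ and $j$ be congruent modulo $c$. This has probability at most $\lceil m/c\rceil/m\le2/c$.

   Let $\nu(y)$ be the fraction of states that $a^N$ sends to $y$. We have shown that $\sum_{y\in Y}\nu(y)^2$ has expectation at most $2N^{-1/10}$. So whp it is at most $N^{-2/25}$, which proves the claim.

3. Fix $w,w',q$, and let $\xi$ be either of the two counts. Choose $D^2$ independent uniform starting states. From each in turn, expose the paths labelled $w$ and $w'$, following their common prefix only once.

   Call a state *old* if it is $q$ or has already been visited. Until a run meets an old state, each state it visits is uniform. A starting state is counted by $\xi$ only if its run meets an old state. This has conditional probability at most $(4D+1)(D^2(4D+1)+1)/N\le17D^4/N$.

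   Hence $\mathbb E[\xi^{D^2}]\le(17D^4)^{D^2}$, and $\Pr[\xi>K]\le(17/D)^{D^2}$. A union bound over at most $Nk^{4D+2}$ choices proves the claim.

4. A state is short with probability at most $D^2/N$, so the first claim follows from Markov's inequality. Together with item 3, it shows that whp at most $2NK$ ordered pairs are not clear. This event depends only on the $a$-transitions. Fix them so that it holds. For $p\ne q$ the pair $(pb,qb)$ is uniform, so the expected number of bad pairs is at most $2NK\cdot2K/N=4K^2$. Markov's inequality gives the second claim.

5. Fix the transitions and the states $p,q$. Each set $\{pa^j,qa^j\}$, $0\le j\le D/2$, has two elements and meets at most two of the others. So at least $D/6$ of these sets are pairwise disjoint. Each of those contains exactly one final state with probability $1/2$, independently of the rest. By Hoeffding's inequality, the claim fails with probability at most $\exp(-D/48)$. There are only $N^2$ pairs $p,q$.

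6. Fix the transitions, and list the states reachable from $q$ in the order of their least access words. If the view of $q$ has more than $2\Lambda$ states, then the first $2\Lambda$ states of the list are all nonfinal. This has probability at most $N^{-2}$, and there are $N$ states $q$. □
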